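# Proximal-gradient inertial algorithms with dry friction: convergence beyond the step size $2\gamma/L$

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the inertial proximal-gradient algorithm with dry friction of Adly and Attouch in a Hilbert space. The objective $f$ is bounded below, has an $L$-Lipschitz gradient, and need not be convex. The friction potential $\phi$ is convex and continuous, with a sharp minimum at zero, and $\gamma>0$ is the viscous coefficient. The iterates are known to have finite length for step sizes $h\le 2\gamma/L$. We enlarge this range for all $\gamma$ and $L$. If $\gamma^2\ge 8L$, or if $\gamma^2\ge 2L$ and $\phi$ is required to be even, convergence holds on the whole class if and only if $h\le(\gamma+\sqrt{\gamma^2+4L})/L$. For even $\phi$ and arbitrary $\gamma$, we give an explicit bound that cannot be raised by more than 1.25%. As $\gamma^2/L\to0$, the critical step size is equivalent to $4\gamma/L$, and to $8\gamma/L$ for convex objectives. In this regime, on the nonconvex class, allowing non-even friction strictly lowers the critical step size. Finite termination under an interior condition, and tolerance of vanishing errors, hold in all the enlarged ranges.

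Mathematics Subject Classifications: 37N40, 34A60, 65K10, 70F40, 90C26.

Key words and phrases: inertial methods; dry friction; finite length; critical step size; periodic orbits.

## 1 Introduction and preliminary results

Let $\mathcal H$ be a real Hilbert space. Given $L>0$ and $0\le\mu\le L$, we denote by $\mathcal F(\mu,L)$ the class of $\mathcal C^1$ functions $f:\mathcal H\to\mathbb R$ such that $\inf f>-\infty$, $\nabla f$ is $L$-Lipschitz, and $f+\frac\mu2\|\cdot\|^2$ is convex. The last requirement is automatic when $\mu=L$, and means convexity when $\mu=0$. The friction potential satisfies, for some $r>0$,

$$(\mathrm{DF})_r\qquad \phi:\mathcal H\to\mathbb R\ \text{ is convex and continuous},\qquad \phi(0)=0,\qquad \phi\ge r\|\cdot\| .$$

The usual examples, $r\|\cdot\|$ and $r\|\cdot\|_1$, are also even.

Finite time stabilization for the inclusion $\ddot x+\gamma\dot x+\partial\phi(\dot x)+\nabla f(x)\ni0$ goes back to Adly-Attouch-Cabot [4], and a proximal scheme with dry friction was studied by Baji-Cabot [7]. Our subject is the discretization introduced by Adly-Attouch [2]: starting from $x_0,x_1\in\mathcal H$,

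$$(\mathrm{IPGDF})\qquad x_{k+1}=x_k+h\operatorname{prox}_{\frac{h}{1+h\gamma}\phi}\Big(\frac{x_k-x_{k-1}}{h(1+h\gamma)}-\frac{h}{1+h\gamma}\nabla f(x_k)\Big).$$

Their main result [2, Theorems 2.1 and 2.2] assumes $f\in\mathcal F(L,L)$ and $h\le2\gamma/L$. It states that $(x_k)$ has finite length, that its limit satisfies $-\nabla f(x_\infty)\in\partial\phi(0)$, and that the algorithm stops if $\|\nabla f(x_\infty)\|<r$.

Later work added Hessian-driven damping [3], changed the argument of the friction term [5], or introduced a line search [11]. Adly [1] treats a shifted gradient, obtains finite termination under an interior condition, and observes that his Lyapunov condition is conservative on frictionless quadratics. To our knowledge, $2\gamma/L$ has remained the best bound for (IPGDF) on $\mathcal F(L,L)$.

We ask how large $h$ can be. For fixed $\gamma,\mu,L$, let $h_{\rm cr}$ be the supremum of the numbers $\bar h$ such that (IPGDF) converges for every $h\le\bar h$, every $\mathcal H$, every $f\in\mathcal F(\mu,L)$, every dry friction potential and all initial data. Define $h_{\rm cr}^{\rm ev}\ge h_{\rm cr}$ in the same way with even potentials only. Put

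$$h_{\max}:=\frac{\gamma+\sqrt{\gamma^2+4L}}{L}.$$

In the setting $\mu=L$ of [2], we prove the following.

a) For all $\gamma$ and $L$, $h_{\rm cr}>2\gamma/L$.

b) $h_{\rm cr}=h_{\max}$ if $\gamma^2\ge8L$, and $h^{\rm ev}_{\rm cr}=h_{\max}$ if $\gamma^2\ge2L$. Finite length holds at the critical value itself.

c) For all $\gamma$ and $L$, $h_\star\le h^{\rm ev}_{\rm cr}\le\frac{81}{80}h_\star$, where $h_\star$ is given in Section 2.1. Moreover, $h^{\rm ev}_{\rm cr}=h_\star$ along a sequence of values of $\gamma$ tending to zero.

d) As $\varepsilon=\gamma^2/L\to0$,

$$h_{\rm cr}^{\rm ev}=\frac{4\gamma}{L}\Big(1-\frac94\varepsilon^2+o(\varepsilon^2)\Big),\qquad h_{\rm cr}=\frac{4\gamma}{L}\Big(1-36\varepsilon^2+o(\varepsilon^2)\Big).\tag{1.1}$$

The closest results concern the heavy ball method, that is $\phi=0$, on strongly convex functions. Goujaud-Taylor-Dieuleveut [8, 9] constructed cycles on regular polygons, and observed numerically that their formula, taken at fractional periods, traces the boundary of the Lyapunov region. Pasechnyuk-Vilensky and Takáč [12] proved the corresponding sufficient condition, together with an exact spectral criterion. Our polynomial (2.3) expresses that condition when the lower curvature bound is nonpositive, and our planar cycles adapt those of [8].

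These results do not apply to (IPGDF), which contains a second, set-valued nonlinearity. In fact, (1.1) shows that friction can lower the threshold, although it dissipates mechanical energy. We handle it by testing the equation against three consecutive velocities. This is a multiplier of O'Shea-Zames-Falb type [15], a tool brought to optimization in [10]. The special role of odd nonlinearities is classical in that theory; see [14, 15].

We shall work with the scaled quantities

$$c=h\gamma,\quad \ell=h^2L,\quad m=h^2\mu,\quad S=\ell+m,\quad F=h^2f,\quad \psi(v)=h^3\phi(v/h).$$

Then $\psi\ge h^2r\|\cdot\|$. With $v_k=x_k-x_{k-1}$ and $g_k=\nabla F(x_k)$, (IPGDF) is equivalent to

$$g_k=v_k-(1+c)v_{k+1}-\xi_{k+1},\qquad \xi_{k+1}\in\partial\psi(v_{k+1}),\qquad k\ge1.\tag{1.2}$$

The conditions $h\le2\gamma/L$ and $h\le h_{\max}$ become $\ell\le2c$ and $\ell\le2c+4$.

The next lemma is a linearized form of the interpolation inequality of Taylor-Hendrickx-Glineur [13].

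**Lemma 1.1** *Let $F\in\mathcal F(m,\ell)$, $\kappa\ge0$ and $D=S/(1+2\kappa)$. For $x,v,p\in\mathcal H$, set $w=\nabla F(x+v)-\nabla F(x)-\ell v$. Then*

$$F(x+v)-F(x)\le\langle\nabla F(x),v\rangle+\frac\ell2\|v\|^2+\langle w,p\rangle+\frac D2\|p+\kappa v\|^2 .$$

**Proof.** For every $q\in\mathcal H$,

$$F(x+v)+\langle\nabla F(x+v),q\rangle-\frac m2\|q\|^2\le F(x+v+q)\le F(x)+\langle\nabla F(x),v+q\rangle+\frac\ell2\|v+q\|^2 .$$

The choice $q=w/S$ gives

$$F(x+v)-F(x)\le\langle\nabla F(x),v\rangle+\frac\ell2\|v\|^2-\frac1{2S}\|w\|^2.\tag{1.3}$$

Exchanging the two points and adding yields $0\le-\langle w,v\rangle-\|w\|^2/S$. Add $\kappa$ times this inequality to (1.3), and use $-\frac1{2D}\|w\|^2\le\langle w,p+\kappa v\rangle+\frac D2\|p+\kappa v\|^2$. ■

Section 2 contains the convergence theorems, and Section 3 treats errors. Section 4 gives the counterexamples that bound the critical step sizes from above. Two auxiliary proofs are placed in the appendix.

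## 2 The algorithm (IPGDF) with large step sizes

### 2.1 Two step size thresholds

For general potentials, let $h_\circ$ be the solution $h>2\gamma/L$ of

$$h\big[L(1-b_h)^2+\mu b_h^2\big]=2\gamma,\qquad b_h:=\frac1{2+h^2L-h\gamma}.\tag{2.1}$$

On $[2\gamma/L,+\infty[$, the number $b_h$ decreases and lies in $]0,\frac12[$. Hence the bracket increases and lies in $]\frac{L+\mu}4,L[$. So $h_\circ$ exists, is unique, and satisfies $2\gamma/L<h_\circ<8\gamma/(L+\mu)$.

For even potentials, set $h_\star=h_{\max}$ if $\gamma^2\ge L+\mu$. If $\gamma^2<L+\mu$, let $h_\star$ be the positive solution of

$$L+\mu-\gamma^2+h\gamma L=\frac{2\gamma}h\Big(2+\sqrt{4+2h\gamma+h^2\mu}\Big).\tag{2.2}$$

It exists and is unique, since the left side increases to $+\infty$ and the right side decreases from $+\infty$.

The number $h_\star$ comes from the polynomial

$$P(s):=(s-\ell)(s+m)+c\big[2S+s(s+c-\ell)\big]=(1+c)(s-s_0)^2-\frac{\Delta}{4(1+c)},\tag{2.3}$$

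where $\Delta$ is its discriminant and $s_0=\frac\ell2-\frac{m+c^2}{2(1+c)}$. Since $m\le\ell$, we have $2(1+c)s_0\ge c(\ell-c)$. Thus

$$0<s_0<\ell/2\qquad\text{whenever }\ell>2c.\tag{2.4}$$

**Lemma 2.1**

(i) *If $2\gamma/L<h\le h_\star$, then $\ell\le2c+4$ and $P\ge0$ on $[0,4]$.*

(ii) *If $\gamma^2<L+\mu$, then $h_\star>2\gamma/L$, and at $h=h_\star$ we have $\Delta=0$, $d\Delta/dh>0$ and $s_0<4$.*

(iii) *If $\gamma^2=L+\mu$, then $h=h_{\max}$ solves (2.2) and gives $s_0=4$.*

The proof is elementary and is given in Appendix A.1.

### 2.2 Convergence: finite length

**Theorem 2.1** *Let $f\in\mathcal F(\mu,L)$, let $\phi$ satisfy $(\mathrm{DF})_r$, and let $h,\gamma>0$. Assume one of the following:*

(a) *$h\le h_\circ$;*

(b) *$\gamma^2\ge4(L+\mu)$ and $h\le h_{\max}$;*

(c) *$\phi$ is even and $h\le h_\star$.*

*Then there is a constant $C=C(h,\gamma,\mu,L)$ such that every sequence generated by* (IPGDF) *has the following properties.*

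(i) *With $E_1=\frac1{2h^2}\|x_1-x_0\|^2+f(x_1)-\inf f$,*
$$\sum_{k\ge1}\|x_{k+1}-x_k\|\le \frac Cr E_1 .$$

(ii) *The sequence converges strongly, and its limit satisfies $-\nabla f(x_\infty)\in\partial\phi(0)$.*

We derive the theorem from a criterion with three free parameters.

**Proposition 2.1** *Let $f\in\mathcal F(\mu,L)$ and let $\phi$ satisfy $(\mathrm{DF})_r$. Take $0\le a<\frac12$, $b\ge0$, $\kappa\ge0$, and set $D=S/(1+2\kappa)$. Suppose that $a=0$ or that $\phi$ is even. If*

$$\Pi(s):=bs^2+\big[c(b-a)-\ell b\big]s+2c+(1-2a-2b)(s-\ell)-D\big[(a+b+\kappa)^2-(a+\kappa)bs\big]$$

*is nonnegative on $[0,4]$, then estimate* (i) *holds with a constant depending only on $a,b,\ell$.*

**Proof.** Fix $n\ge3$. Put $u_j=v_j$ for $2\le j\le n$, and $u_j=0$ for all other $j\in\mathbb Z$. For $k\in\mathbb Z$, define

$$p_k=au_{k+1}+bu_{k+2},\qquad d_k=u_{k+1}-p_k+p_{k-1}=au_k+(1-a+b)u_{k+1}-bu_{k+2},$$

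$$R_k=\frac\ell2\|u_{k+1}\|^2-\ell\langle u_{k+1},p_k\rangle+\frac D2\|p_k+\kappa u_{k+1}\|^2,\qquad T_k=\langle(1+c)u_{k+1}-u_k,d_k\rangle .$$

*Step 1: the potential.* For $1\le k\le n-2$, Lemma 1.1 gives

$$F(x_{k+1})-F(x_k)\le\langle g_k,u_{k+1}-p_k\rangle+\langle g_{k+1},p_k\rangle+R_k .$$

For the last index, $p_{n-1}=au_n$. Since $(a+\kappa)^2\ge a^2(1+2\kappa)$ and $S\ge\ell$, we have $R_{n-1}\ge\frac\ell2(1-a)^2\|u_n\|^2$. The descent lemma between $x_{n-1}$ and $x_{n-1}+(1-a)u_n$ therefore gives

$$\inf F-F(x_{n-1})\le\langle g_{n-1},u_n-p_{n-1}\rangle+R_{n-1}.$$

Summing these inequalities, and using $p_0=bv_2$, we find

$$\inf F-F(x_1)\le\sum_{k=1}^{n-1}\big(\langle g_k,d_k\rangle+R_k\big)-b\langle g_1,v_2\rangle .$$

Now insert (1.2), recalling that $u_1=0$. We obtain

$$\sum_{k=1}^{n-1}\langle\xi_{k+1},d_k\rangle+\sum_{k=1}^{n-1}(T_k-R_k)\le M,\tag{2.5}$$

where

$$M:=F(x_1)-\inf F+\langle v_1,(1-a+b)v_2-bv_3\rangle-b\langle g_1,v_2\rangle$$

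does not depend on $n$.

*Step 2: the quadratic terms.* Outside $1\le k\le n-1$, the only terms $T_k,R_k$ that may be nonzero are $T_n=-a\|u_n\|^2\le0$ and $R_0=\frac D2\|p_0\|^2\ge0$. Hence

$$\sum_{k=1}^{n-1}(T_k-R_k)\ge\sum_{k\in\mathbb Z}(T_k-R_k).$$

Let $\hat u(\theta)=\sum_ju_je^{ij\theta}$, in the complexification of $\mathcal H$. Parseval's identity reads

$$\sum_k\langle u_k,u_{k+j}\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}\cos(j\theta)\|\hat u(\theta)\|^2d\theta .$$

With $s=2-2\cos\theta$, we have $\cos\theta=1-s/2$ and $\cos2\theta=1-2s+s^2/2$. The weights corresponding to $2\sum T_k$ and $2\sum R_k$ are then, respectively,

$$2c+c(b-a)s+(1-2a-2b)s+bs^2$$

and

$$\ell(1-2a-2b)+\ell bs+D\big[(a+b+\kappa)^2-(a+\kappa)bs\big].$$

Their difference is $\Pi(s)\ge0$. So the second sum in (2.5) is nonnegative.

*Step 3: the friction.* For $2\le j\le n$, write

$$d_{j-1}=(1-2a)u_j+a(u_j+u_{j-1})+b(u_j-u_{j+1}).$$

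Apply $\langle\xi_j,u_j-y\rangle\ge\psi(u_j)-\psi(y)$ with $y=0$, $y=-u_{j-1}$ and $y=u_{j+1}$. By assumption, $a\psi(-u_{j-1})=a\psi(u_{j-1})$. The differences telescope, and

$$\sum_{j=2}^n\langle\xi_j,d_{j-1}\rangle\ge(1-2a)\sum_{j=2}^n\psi(v_j)+a\psi(v_n)+b\psi(v_2).$$

Together with (2.5), this gives

$$(1-2a)h^2r\sum_{j=2}^n\|v_j\|\le M.\tag{2.6}$$

*Step 4: the constant.* We have $\|v_1\|^2\le2h^2E_1$ and $\|g_1\|^2\le2\ell(F(x_1)-\inf F)\le2\ell h^2E_1$. Testing (1.2) against $v_{k+1}$ gives $\|v_{k+1}\|\le\|v_k\|+\|g_k\|$. Also $\|g_2\|\le\|g_1\|+\ell\|v_2\|$. Thus $M\le C'h^2E_1$, where $C'$ depends only on $a,b,\ell$. Let $n\to\infty$ in (2.6). ■

**Proof of Theorem 2.1.** (i) If $\ell\le2c$, take $a=b=\kappa=0$, so that $\Pi(s)=s+2c-\ell\ge0$. This is the range of [2]. Assume from now on that $\ell>2c$.

*Case* (a). Take $a=\kappa=0$ and $b=b_h=1/(2+\ell-c)$. The linear term of $\Pi$ vanishes, and

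$$\Pi(s)=bs^2+2c-\ell(1-b)^2-mb^2 .$$

This is nonnegative because $h\le h_\circ$.

*Case* (b). Here $c^2\ge4S\ge4\ell>8c$, so $c>8$. Take $a=0$ and $\kappa=b=2/(c-4)<\frac12$. Then $Db^2=\frac{4S}{c(c-4)}$, and

$$\Pi(s)=b(4-s)^2+\frac{c^2-4S}{c(c-4)}(4-s)+(2c+4-\ell)(1-2b+bs).$$

Each term is nonnegative on $[0,4]$.

*Case* (c). Let $t=\min\{s_0,4\}$, and take

$$\kappa=0,\qquad b=\frac cS,\qquad a=\frac{\ell-c-t}S .$$

By (2.4), $0<t<\ell/2<\ell-c$, so $a>0$. Next, $S(1-2a)=m-\ell+2c+2t$. If $t=4$, this is at least $m+4$, by Lemma 2.1(i). If $t=s_0$, it equals $c(m+2+c)/(1+c)$. Hence $a<\frac12$ in both situations. Expanding $\Pi$, we get

$$S\,\Pi(s)=cs^2+\big(m+c^2-(1+c)\ell+2t\big)s+2cS-\ell m-t^2=P(s)-(s-t)^2 .$$

Therefore

$$S\,\Pi(s)=P(t)+P'(t)(s-t)+c(s-t)^2 .$$

The first term is nonnegative by Lemma 2.1(i). The second is nonnegative on $[0,4]$, because $t$ minimizes $P$ on this interval.

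Proposition 2.1 thus applies in all cases.

(ii) Finite length gives $x_k\to x_\infty$ and $v_k\to0$. By (1.2), $\xi_k\to-h^2\nabla f(x_\infty)$. The graph of $\partial\psi$ is closed, so this limit belongs to $\partial\psi(0)=h^2\partial\phi(0)$. ■

### 2.3 Finite convergence

**Theorem 2.2** *Under the assumptions of Theorem 2.1, suppose that $-\nabla f(x_\infty)\in\operatorname{int}\partial\phi(0)$. Then $x_k=x_\infty$ for all large $k$.*

**Proof.** By (1.2), $v_{k+1}$ is the unique solution $v$ of $(1+c)v+\partial\psi(v)\ni v_k-g_k$. The right side tends to $-h^2\nabla f(x_\infty)$, an interior point of $\partial\psi(0)$. So $v=0$ is the solution for all large $k$. ■

**Remark 2.1** In [2], finite convergence requires either $\|\nabla f(x_\infty)\|<r$, or the interior condition in finite dimension. The interior condition is already used in Hilbert spaces in [1]. The new point in Theorem 2.2 is the range of step sizes.

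**Remark 2.2** The Moreau envelope $f_\lambda$ of a proper lower semicontinuous convex function that is bounded below belongs to $\mathcal F(0,1/\lambda)$. Our theorems therefore apply to the proximal-proximal algorithm of [2, Section 5]. Its bound $2\gamma\lambda$ is replaced by $h_\circ$, which is equivalent to $8\gamma\lambda$ as $\gamma^2\lambda\to0$.

## 3 Errors and perturbations

**Theorem 3.1** *Make the assumptions of Theorem 2.1, and replace $\nabla f(x_k)$ in* (IPGDF) *by $\nabla f(x_k)-e_k$, where $\|e_k\|\to0$. Then $(x_k)$ has finite length, and its limit satisfies $-\nabla f(x_\infty)\in\partial\phi(0)$. If this vector is interior to $\partial\phi(0)$, the sequence is eventually constant.*

**Proof.** Choose $a,b,\kappa$ as in the proof of Theorem 2.1. After discarding finitely many iterates, we may assume $(1+2b)\sup_k\|e_k\|\le\frac12(1-2a)r$.

The right side of (1.2) now contains the extra term $h^2e_k$. Accordingly, the right sides of (2.5) and (2.6) are increased by

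$$h^2\sum_{k=1}^{n-1}\langle e_k,d_k\rangle\le h^2(1+2b)\sup_k\|e_k\|\sum_{j=2}^n\|v_j\| .$$

This is at most half of the left side of (2.6), so the length is finite. Since $e_k\to0$, the arguments for Theorem 2.1(ii) and Theorem 2.2 apply unchanged. ■

## 4 Optimality of the step sizes

Our counterexamples prescribe the iterates first and construct $f$ afterwards. Given sequences $(x_k)_{k\in\mathbb Z}$ and $(g_k)_{k\in\mathbb Z}$ in a Euclidean space, put

$$W_{k,j}=\langle g_k,x_{k+j}-x_k\rangle+\frac\ell2\|x_{k+j}-x_k\|^2-\frac1{2S}\|g_{k+j}-g_k-\ell(x_{k+j}-x_k)\|^2 .$$

**Lemma 4.1** *If $(g_k)$ is bounded and $W_{k,j}\ge0$ for all $k,j\in\mathbb Z$, then some $F\in\mathcal F(m,\ell)$ satisfies $F(x_k)=0$ and $\nabla F(x_k)=g_k$ for all $k$.*

This is a version of the interpolation theorems of [6, 13]. We prove it in Appendix A.2, since we need $F$ to be bounded below.

Identify $\mathbb R^2$ with $\mathbb C$. For $z=e^{i\theta}$, $x_k=z^k$ and $g_k=\lambda z^k$, direct substitution gives

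$$W_{k,j}=A(1-\cos j\theta)-B\sin j\theta,\qquad A=\ell-\operatorname{Re}\lambda-\frac{|\lambda-\ell|^2}S,\quad B=-\operatorname{Im}\lambda .\tag{4.1}$$

### 4.1 Periodic orbits with Coulomb friction

For integers $K\ge2$, let $s_K=4\sin^2(\pi/K)$. The sufficient condition used in case (c) is that $P\ge0$ on $[0,4]$. We now show that nonnegativity at the points $s_K$ is necessary.

**Proposition 4.1** *Let $r>0$ and $\phi=r\|\cdot\|$ on $\mathbb R^2$. If $P(s_K)<0$, there is $f\in\mathcal F(\mu,L)$ for which* (IPGDF) *has an orbit of minimal period $K$.*

**Proof.** Set $\theta=2\pi/K$, $z=e^{i\theta}$, $s=s_K=|1-z|^2$, and $x_k=\varrho z^k$ with $\varrho>0$. Since $\|v_k\|=\varrho\sqrt s$, equation (1.2) holds exactly when $g_k=\lambda x_k$, where

$$\lambda=s+c'(1-z),\qquad c'=c+\frac{h^2r}{\varrho\sqrt s}.$$

We have $\operatorname{Re}\lambda=s+c's/2$, $B=c'\sin\theta\ge0$, and $|\lambda-\ell|^2=(s-\ell)^2+c's(s+c'-\ell)$. Consequently,

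$$S\big(A-B\cot(\theta/2)\big)=-(s-\ell)(s+m)-c'\big[2S+s(s+c'-\ell)\big].$$

This tends to $-P(s_K)>0$ as $\varrho\to\infty$. Fix $\varrho$ for which it is positive. The cotangent decreases on $]0,\pi[$, so for $1\le j\le K-1$,

$$W_{k,j}=\varrho^2(1-\cos j\theta)\big(A-B\cot(j\theta/2)\big)\ge0 .$$

By periodicity, Lemma 4.1 applies. Take $f=F/h^2$. ■

**Theorem 4.1** *Fix $L>0$ and $0\le\mu\le L$.*

(i) *For every $h>h_{\max}$,* (IPGDF) *has an orbit of period two on $\mathbb R$, with $f(x)=\frac L2x^2$ and $\phi=r|\cdot|$. Hence $h_{\rm cr}^{\rm ev}=h_{\max}$ if $\gamma^2\ge L+\mu$, and $h_{\rm cr}=h_{\max}$ if $\gamma^2\ge4(L+\mu)$.*

(ii) *There is a sequence $\gamma_K\to0$ such that $h_{\rm cr}^{\rm ev}=h_\star$ for $\gamma=\gamma_K$.*

(iii) *If $\mu=L$, then for every $\gamma>0$ and every $h>\frac{81}{80}h_\star$ there is a nonconstant periodic orbit in dimension at most two, with $\phi=r\|\cdot\|$ and some $f\in\mathcal F(L,L)$.*

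(iv) *As $\gamma\to0$, both $h_{\rm cr}$ and $h_{\rm cr}^{\rm ev}$ are equivalent to $8\gamma/(L+\mu)$.*

**Proof.** (i) The sequence $x_k=(-1)^kh^2r/(\ell-2c-4)$ satisfies (1.2). The equalities then follow from Theorem 2.1.

(ii) Evaluate $s_0$ at $h=h_\star$. By Lemma 2.1 and (2.4), this is a positive continuous function of $\gamma\in\,]0,\sqrt{L+\mu}]$, equal to $4$ at the right endpoint. As $\gamma\to0$, equation (2.2) forces $h_\star\to0$, and hence $s_0\to0$. So for each $K\ge3$ there is $\gamma_K$ with $s_0=s_K$, and $\gamma_K\to0$.

Fix $\gamma=\gamma_K$ and let $h$ vary. Then $s_0-s_K=O(h-h_\star)$, while $\Delta$ vanishes at $h_\star$ with positive derivative. By (2.3), $P(s_K)<0$ for all $h$ slightly larger than $h_\star$. Apply Proposition 4.1.

(iii) By (i), we may assume $\gamma^2<2L$. Since $m=\ell$,

$$\Gamma(h,s):=1+\frac{P(s)}{\ell^2}=\frac{(1+c)s^2+c^2s+c\ell(4-s)}{\ell^2}.$$

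For $s\in[0,4]$, this is a combination of $h^{-1},\dots,h^{-4}$ with nonnegative coefficients. Thus $h\Gamma(h,s)$ is nonincreasing in $h$.

Now evaluate $c,\ell,s_0$ at $h=h_\star$. We have $\Delta=0$ and $s_0=\frac{c(\ell-c)}{2(1+c)}\le\frac{\ell^2}{8(1+c)}$. Hence $\Gamma(h_\star,s)\le1+(s-s_0)^2/(8s_0)$. Proposition 4.1 therefore gives an orbit of period $K$ whenever

$$h>h_\star\Big(1+\frac{(s_K-s_0)^2}{8s_0}\Big).\tag{4.2}$$

Since $0<s_0<4$, there is $N\ge2$ with $s_{N+1}\le s_0\le s_N$. Let $s_K$ be the nearer endpoint. As a function of $s_0$, the quotient $(s_K-s_0)^2/s_0$ is largest at the midpoint, so

$$\frac{(s_K-s_0)^2}{s_0}\le\frac{(s_N-s_{N+1})^2}{2(s_N+s_{N+1})}.$$

The right side is $\frac1{14}$ for $N=2$, and $\frac1{10}$ for $N=3$. For $N\ge4$, we have $s_N\le2$, and concavity of the sine gives $s_{N+1}/s_N\ge\frac{16}{25}$. The right side is then at most $\frac{81}{1025}<\frac1{10}$. So (4.2) holds for $h>\frac{81}{80}h_\star$.

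(iv) As $\gamma\to0$, we have $h_\circ\to0$ and $b_{h_\circ}\to\frac12$. By (2.1), $h_\circ\sim8\gamma/(L+\mu)$, which gives the lower bound.

For the upper bound, fix $\tau>8$ and take $h=\tau\gamma/(L+\mu)$. Then $c\to0$ and $S=\tau c$. Formula (A.1) below gives $\Delta\sim\tau(\tau-8)c^2$. By (2.4), $0<s_0=O(c)$. Since $s_{K+1}/s_K\to1$, we can choose $K$ with $s_K-s_0=o(c)$. Then $P(s_K)<0$ for small $\gamma$, and Proposition 4.1 applies. ■

### 4.2 Non-even friction: escape along a helix

The next result shows that evenness cannot be removed from Theorem 2.1(c). It also shows that, for $\mu=L$, the first two terms of the expansion of $h_\circ$ are optimal.

**Theorem 4.2** *Let $\mu=L$. The expansions (1.1) hold as $\varepsilon=\gamma^2/L\to0$. In particular, $h_{\rm cr}<h_\star\le h_{\rm cr}^{\rm ev}$ for all sufficiently small $\varepsilon$.*

**Proof.** Write $\tau=hL/\gamma$, so that $c=\tau\varepsilon$ and $\ell=\tau c$.

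*Step 1: expansion of the thresholds.* At $h=h_\star$, we have $\tau>2$, and the equation $\Delta=0$ reads

$$4(1+c)\tau(4-\tau)=c^2(\tau-1)^2 .$$

Hence $\tau<4$ and $4-\tau\sim9\varepsilon^2$. Moreover $s_0=O(\varepsilon^2)$, and the nearest point $s_K$ satisfies $s_K-s_0=o(s_0)$. By (4.2), $h_{\rm cr}^{\rm ev}=h_\star(1+o(\varepsilon^2))$. This proves the first expansion.

At $h=h_\circ$, equation (2.1) reads

$$\tau\Big(1+\Big(\frac{\ell-c}{2+\ell-c}\Big)^2\Big)=4 .$$

Hence $4-\tau\sim144\varepsilon^2$, which gives the lower bound for $h_{\rm cr}$.

For the upper bound, fix $0<\Lambda<9$ and take $\tau=4-16\Lambda\varepsilon^2$. Then $\ell=4c-\Lambda c^3+o(c^3)$. It suffices to construct a divergent orbit for all small $\varepsilon$, and then let $\Lambda\uparrow9$.

*Step 2: the orbit.* Choose an integer $K$ such that $\theta=2\pi/K\sim\sqrt6\,c$. Put

$$z=e^{i\theta},\quad s=2-2\cos\theta,\quad \nu=3c\sin\theta,\quad \delta=\sqrt{3\theta^3},\quad \lambda=s+c(1-z)-i\nu z .$$

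Define $A,B$ by (4.1). Then $B=c\sin\theta+\nu\cos\theta\sim4c\theta$ and $\operatorname{Re}\lambda\sim s\sim6c^2$. It follows that $|\lambda|^2\sim132c^4$ and

$$A=\frac{\ell^2-|\lambda|^2}{2\ell}=\frac\ell2-\frac{33}2c^3+o(c^3).$$

In particular, $0<A\le\ell/2$. Define $\eta$ by

$$\delta(\eta-c\delta)=B\sin\theta-A(1-\cos\theta)-\frac\ell4\delta^2 .\tag{4.3}$$

In $\mathbb C\times\mathbb R$, set

$$x_k=(z^k,k\delta),\qquad \xi_k=(i\nu z^k,-\eta),\qquad g_k=(\lambda z^k,\eta-c\delta).$$

The sequence $(x_k)$ is unbounded, and $g_k=v_k-(1+c)v_{k+1}-\xi_{k+1}$. It remains to construct $F$ and $\psi$.

*Step 3: the objective.* By (4.1) and (4.3),

$$W_{k,j}=B(j\sin\theta-\sin j\theta)+A\big[1-\cos j\theta-j(1-\cos\theta)\big]+\frac\ell4\delta^2j(j-1).$$

This vanishes for $j=0,1$. We check its sign for the other values of $j$, uniformly for small $c$.

- If $j<0$, the second term is nonnegative. Since $y-\sin y\le y^2/2$ for $y\ge0$, the first term is at least $-B\theta^2j^2/2$. The third is at least $\ell\delta^2j^2/4$. Their sum is positive, because $B\theta^2/2\sim2c\theta^3$ and $\ell\delta^2/4\sim3c\theta^3$.
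- If $2\le j\le K/2$, the first and third terms are nonnegative. So is the second, because $\sin^2(j\theta/2)\ge j\sin^2(\theta/2)$. For $j=2$, this follows from $2\cos^2(\theta/2)\ge1$. For $j\ge3$, it follows from $\sin(j\theta/2)\ge j\theta/\pi$.
- If $j>K/2$, the first term is nonnegative and the second is at least $-\ell j\theta^2/4$. The third equals $3(j-1)\theta\cdot\ell j\theta^2/4$, and $(j-1)\theta\ge\pi-\theta>1$.

Lemma 4.1 now provides $F\in\mathcal F(\ell,\ell)$ with $\nabla F(x_k)=g_k$.

*Step 4: the friction potential.* For all $j,k$,

$$\langle\xi_k,v_j\rangle=2\nu\sin\frac\theta2\,\cos\Big(\big(j-k-\tfrac12\big)\theta\Big)-\eta\delta\le\omega:=\nu\sin\theta-\eta\delta,$$

with equality when $k=j$. Using (4.3) and $\sin^2\theta=s(1-s/4)$, we compute

$$\frac\omega s=c\Big(\frac{3s}2-1\Big)\Big(1-\frac s4\Big)+\frac A2-\Big(c-\frac\ell4\Big)\frac{\delta^2}s=\frac{42-33-\Lambda}4\,c^3+o(c^3).$$

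Thus $\omega>0$ for small $c$. The norm $\|v_j\|$ does not depend on $j$, and $(\xi_k)$ is $K$-periodic. Define

$$\psi(v)=\max\Big\{\frac{\omega}{\|v_0\|}\|v\|,\ \max_{0\le k<K}\langle\xi_k,v\rangle\Big\}.$$

Then $\psi\ge\langle\xi_j,\cdot\rangle$ and $\psi(v_j)=\omega=\langle\xi_j,v_j\rangle$, so $\xi_j\in\partial\psi(v_j)$. The function $\phi=h^{-3}\psi(h\,\cdot)$ satisfies $(\mathrm{DF})_r$ with $r=\omega/(h^2\|v_0\|)$. Hence $(x_k)$ is an unbounded orbit of (IPGDF) for $f=F/h^2$. ■

## 5 Conclusion and perspectives

The bound $2\gamma/L$ is never the critical step size of (IPGDF). For strong viscous damping, the critical value is $h_{\max}$, and a scalar quadratic is a worst case. For weak damping, the admissible step size is asymptotically doubled on the nonconvex class and quadrupled on the convex class.

We have not determined the critical values exactly for all parameters. For even potentials and $\mu=L$, a relative gap of at most $1/80$ remains when $\gamma^2<2L$, outside the sequence $(\gamma_K)$. The frictionless analysis of [12] suggests that the exact boundary there has no simple formula. For general potentials, the exact value is open when $\gamma^2<4(L+\mu)$. It would also be useful to adapt Proposition 2.1 to the extrapolated and Hessian-driven algorithms of [1, 2, 3].

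## A Auxiliary results

### A.1 Proof of Lemma 2.1

Put $\sigma=2c+4-\ell$. Expanding (2.3) gives

$$\Delta=X^2-Y^2,\qquad X=S-c^2+c\ell-4c,\qquad Y=2c\sqrt{4+2c+m},\tag{A.1}$$

$$P(4)=\sigma(4+2c+m),\qquad P'(4)=S-c^2+(2+c)\sigma.\tag{A.2}$$

The quantity $(X-Y)/h^2$ is the left side of (2.2) minus its right side. Its derivative in $h$ is positive.

Suppose first that $\gamma^2<L+\mu$, that is, $c^2<S$. Then $X>-4c>-Y$. So $\Delta\le0$ for $h\le h_\star$, and $\Delta$ vanishes at $h_\star$ with positive derivative. For $h\le h_\star$, we deduce $P\ge0$ on $\mathbb R$. By (A.2), $\sigma\ge0$ and $P'(4)>0$, so $s_0<4$. At $h=2\gamma/L$, we have $m\le\ell=2c$, whence

$$X=c^2-2c+m\le c^2<S\le4c<Y.$$

Thus $h_\star>2\gamma/L$. This proves (ii), and (i) in this case.

Suppose next that $c^2\ge S$ and $2\gamma/L<h\le h_{\max}$, so that $0\le\sigma<4$. If $P'(4)\le0$, then $P\ge P(4)\ge0$ on $[0,4]$. Otherwise $0<P'(4)\le(2+c)\sigma$, and

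$$\Delta=P'(4)^2-4(1+c)P(4)\le\sigma(2+c)\big[(2+c)\sigma-8(1+c)\big]\le0 .$$

This completes (i).

Finally, if $c^2=S$ and $\sigma=0$, then $P(4)=P'(4)=0$. Hence $s_0=4$ and $\Delta=0$. Since $X=2c^2>0$, we get $X=Y$, which proves (iii). ■

### A.2 Proof of Lemma 4.1

We use the convex envelope construction of [6]. Set

$$Q_k(x)=\langle g_k,x-x_k\rangle+\frac\ell2\|x-x_k\|^2+\frac m2\|x\|^2,\qquad G=\big(\inf_kQ_k\big)^{**},\qquad F=G-\frac m2\|\cdot\|^2 .$$

Every $Q_k$ lies above the convex function $\frac m2\|\cdot\|^2-\frac1{2\ell}\sup_j\|g_j\|^2$. So $G$ is finite and convex, and $F$ is bounded below.

The conjugate $G^*=\sup_kQ_k^*$ is $1/S$-strongly convex. Hence $G$ has an $S$-Lipschitz gradient. By cocoercivity, $\nabla G-\frac S2\mathrm{Id}$ is $\frac S2$-Lipschitz. Since $m\le\ell$, the map

$$\nabla F=\Big(\nabla G-\frac S2\mathrm{Id}\Big)+\frac{\ell-m}2\mathrm{Id}$$

is $\ell$-Lipschitz. Thus $F\in\mathcal F(m,\ell)$.

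Let $\alpha_k$ be the affine function tangent to $Q_k$ at $x_k$. Minimizing a quadratic gives $\min(Q_k-\alpha_{k+j})=W_{k,j}\ge0$. So each $\alpha_k$ lies below all the $Q_j$, and $\alpha_k\le G\le Q_k$. The two bounds have the same value and gradient at $x_k$. Therefore $F(x_k)=0$ and $\nabla F(x_k)=g_k$. ■
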